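\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dH}{\partial\mathbb{H}}
\newcommand{\cH}{\overline{\mathbb{H}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rr}{\mathbf{r}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Eigenvalue modulus as coupling strength\\ for synchronization of linear systems}
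\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical stabilizable linear systems, coupled through their states
over a fixed connected directed network, are known to synchronize
under an LQR-based gain when the nonzero eigenvalues of the coupling
matrix keep a known distance from the imaginary axis. We show that a
known distance from the origin is enough, at the cost of one scalar
controller state per system. For exponentially unstable systems no
linear time-invariant protocol can do with less. The extra state can be
dropped when the controllable eigenvalues have negative sum, and it
cannot when the sum is positive. For multivariable systems coupled
through arbitrary outputs, we give a necessary and sufficient condition,
in terms of pole and zero multiplicities, for a linear time-invariant
protocol to achieve the same.
\end{abstract}

\section{Introduction}
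A law that synchronizes an array of systems usually has to be chosen
before the network is known. Something must then be assumed about the
network, and it is natural to ask how little will do. For identical
linear systems on a fixed network, only the eigenvalues of the coupling
matrix matter \cite{fax04}, so the question is which sets of
eigenvalues a single law can handle.

The standard answer is due to Tuna \cite{tuna08}. For a stabilizable
pair $(A,B)$ and $\delta>0$, one gain obtained from a Riccati equation
synchronizes every connected network whose nonzero eigenvalues satisfy
$|\re\lambda|\geq\delta$. Later work has followed two main lines. The
first concerns output coupling. Half planes of admissible eigenvalues
are retained if controllers may exchange their internal variables
\cite{li10,zhang11}. Without such exchange, low gain handles systems
with no exponentially growing mode \cite{seo09}, and Stoorvogel, Saberi
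and Zhang \cite{stoorvogel17} give solvability conditions that are
necessary and sufficient for single-input systems and sufficient for
multi-input systems. The second line removes $\delta$. This can be done
with nonlinear adaptive laws \cite{li15}, or with linear laws for
special systems such as neutrally stable ones \cite{tuna09,liu24}. The
conditions in \cite{liu24} are shown to be necessary in the
single-input single-output case. Obstructions for chains of integrators
are given in \cite{tegling23}.

In this note we keep the assumption of \cite{tuna08} on the systems and
weaken the one on the network from $|\re\lambda|\geq\delta$ to
$|\lambda|\geq\delta$. The protocol is explicit. It consists of a
rescaled LQR gain and one stable first-order filter, and controllers
exchange nothing (Theorem~\ref{thm:main}). If $A$ has an eigenvalue
with positive real part, this describes exactly the families of
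connected networks that one linear time-invariant protocol can
synchronize. For such $A$ we also determine the families that a static
gain can synchronize, unless the controllable eigenvalues sum to zero
(Theorem~\ref{thm:sharp}). When that sum is positive, a directed ring
of $p$ systems with unit weights requires a static gain of order
$p^{2}$, whereas the gain of our protocol is of order $p$.

We then allow an arbitrary output matrix $C$ and characterize the
triples $(A,B,C)$ for which a linear time-invariant protocol meets the
objective of \cite{tuna08}. Whenever that objective can be met, so can
the stronger one with $|\lambda|\geq\delta$ (Theorem~\ref{thm:output}).
The same argument covers $\delta=0$ (Theorem~\ref{thm:zero}). To our
knowledge these characterizations are new for general multivariable
triples on directed networks. We include the versions for symmetric
networks as well. For $\delta>0$ the symmetric version is an infinite
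gain margin problem, a subject studied by Maeda and Vidyasagar
\cite{maeda86}, and we claim no priority for it.

Several of the ideas we use are borrowed. Moving root locus asymptotes
with a lead filter is classical, and root locus design for directed
networks of single-input single-output systems appears in
\cite{khodaverdian15}. Lemma~\ref{lem:roots} is a root perturbation
estimate of the kind found in \cite{burke92}. Lemma~\ref{lem:spread} is
a special case of a triangularization that goes back to Marques de
S\'a; see \cite{tisseur13}. Splitting a multiple pole into first-order
loops is also the idea behind serial consensus \cite{hansson23}.

Sections~\ref{sec:notation} and~\ref{sec:problem} set up the problem.
Section~\ref{sec:main} treats state coupling, Section~\ref{sec:dual}
its dual, and Section~\ref{sec:output} general output coupling.

\section{Notation and definitions}\label{sec:notation}
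We write $j$ for the imaginary unit, $\one$ for a vector of ones, and
$\|\cdot\|$ for the largest absolute row sum of a matrix. The open right
half plane is $\HH$, the imaginary axis together with $\infty$ is
$\dH$, and $\cH:=\HH\cup\dH$. A square matrix is {\em Hurwitz} if it
has no eigenvalue in $\cH$. The ring of real rational functions with no
pole in $\cH$ is $\St$. The order of vanishing of a rational function
$f$ at $s$ is $\ord_{s}f$. It is negative at a pole, and at $s=\infty$
it equals the relative degree. For a pair $(A,B)$, the restriction of
$A$ to the controllable subspace is $A_{\rm c}$.

A matrix $\Gamma=[\gamma_{ik}]\in\Real^{p\times p}$, $p\geq2$, is {\em
connected} if its off-diagonal entries are nonnegative, $\Gamma\one=0$,
and the graph with arcs $\{(i,k):\gamma_{ik}>0\}$ has a node reachable
from all others. Zero is then a simple eigenvalue, and the set
$\Lambda(\Gamma)$ of nonzero eigenvalues of $-\Gamma$ lies in $\HH$
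\cite{tuna08}. We let $\rr\in\Real^{p}$ satisfy $\rr^{T}\Gamma=0$ and
$\rr^{T}\one=1$. For $\delta\geq0$ define the following families, each
containing matrices of all sizes:
\begin{align*}
\R_{\delta}&:=\{\Gamma\text{ connected}:\ \re\lambda\geq\delta
\text{ for all }\lambda\in\Lambda(\Gamma)\},\\
\M_{\delta}&:=\{\Gamma\text{ connected}:\ |\lambda|\geq\delta
\text{ for all }\lambda\in\Lambda(\Gamma)\},\\
\U_{\delta}&:=\{\Gamma\in\M_{\delta}:\ \Gamma=\Gamma^{T}\}.
\end{align*}
Clearly $\U_{\delta}\subset\R_{\delta}\subset\M_{\delta}$.

The {\em ring} with $p$ nodes and weight $\gamma>0$ is
$\gamma(\Pi-I)$, where $\Pi$ is the $p\times p$ cyclic shift. For this
matrix
\begin{equation}\label{eqn:ring}
\min_{\lambda\in\Lambda}|\lambda|=2\gamma\sin(\pi/p),\qquad
\min_{\lambda\in\Lambda}\re\lambda=2\gamma\sin^{2}(\pi/p).
\end{equation}
Taking $\gamma=\delta p$ and letting $p\to\infty$ shows that, for
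$\delta>0$, the family $\M_{\delta}$ is contained in no $\R_{\delta'}$
with $\delta'>0$.

\section{Problem statement}\label{sec:problem}

\subsection{Systems under study}
The array consists of the systems
\begin{equation}\label{eqn:system}
\dot x_{i}=Ax_{i}+Bu_{i},\qquad
z_{i}=\sum_{k=1}^{p}\gamma_{ik}C(x_{k}-x_{i}),\qquad i=1,\ldots,p,
\end{equation}
with $A\in\Real^{n\times n}$, $B\in\Real^{n\times m}$ and
$C\in\Real^{q\times n}$. System $i$ measures $z_{i}$ and nothing else.
The case $C=I$ is called {\em state coupling}. A {\em protocol} is a
law
\begin{equation}\label{eqn:protocol}
\dot w_{i}=Fw_{i}+Ez_{i},\qquad u_{i}=Hw_{i}+Jz_{i},
\end{equation}
with constant real matrices that are the same for all $i$. Its {\em
order} is the dimension of $w_{i}$, and a protocol of order zero is a
{\em static gain}. A protocol {\em synchronizes} a family $\G$ if
$x_{i}(t)-x_{k}(t)\to0$ for all $\Gamma\in\G$, all $i,k$, and all
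initial conditions of \eqref{eqn:system}--\eqref{eqn:protocol}.

Put $G(s):=C(sI-A)^{-1}B$, $\K(s):=J+H(sI-F)^{-1}E$, and
\[
\A(\lambda):=\begin{bmatrix}A-\lambda BJC&BH\\-\lambda EC&F\end{bmatrix}.
\]
Taking a Schur complement gives
\begin{equation}\label{eqn:char}
\det(sI-\A(\lambda))=\det(sI-A)\det(sI-F)\det(I+\lambda G(s)\K(s)).
\end{equation}
We use the usual modal reduction \cite{fax04,tuna08} in the following
form, proved in the Appendix.

\begin{fact}\label{fact:modal}
{\rm(i)} Let $\Gamma$ be connected and $\A(\lambda)$ Hurwitz for all
$\lambda\in\Lambda(\Gamma)$. Then the $x_{i}$ converge exponentially to
a common trajectory. If all $w_{i}(0)$ are zero, that trajectory is
\begin{equation}\label{eqn:limit}
\bar x(t):=e^{At}\sum_{k=1}^{p}\rr_{k}x_{k}(0).
\end{equation}
{\rm(ii)} If a protocol synchronizes a family $\G$ of connected
matrices, then there is a protocol of no larger order for which
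$\A(\lambda)$ is Hurwitz for all $\Gamma\in\G$ and
$\lambda\in\Lambda(\Gamma)$.
\end{fact}

\subsection{Assumptions made}
The following is in force throughout.

\medskip
{\bf (A1)} $(A,B)$ is stabilizable and $(C,A)$ is detectable.
\medskip

An uncontrollable or unobservable eigenvalue of $A$ is an eigenvalue of
every $\A(\lambda)$. So (A1) is necessary for synchronizing even one
connected network. For state coupling it is the assumption of
\cite{tuna08}.

\subsection{Objectives}
The main theorem of \cite{tuna08} states that, for $C=I$ and each
$\delta>0$, a static gain synchronizes $\R_{\delta}$, with common
trajectory \eqref{eqn:limit}. Our aims are as follows.

\medskip
{\bf (O1)} For $C=I$ and $\delta>0$, compute a protocol that
synchronizes $\M_{\delta}$, and examine whether the family can be
enlarged or the order reduced.

{\bf (O2)} For arbitrary $C$, decide when a protocol synchronizing
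$\R_{\delta}$, $\M_{\delta}$ or $\U_{\delta}$ exists.

\section{Main result}\label{sec:main}
In this section $C=I$. We may take $B$ to have full column rank
$m\geq1$. Indeed, redundant inputs can be set to zero, and if $B=0$
then $A$ is Hurwitz and no control is needed.

By stabilizability the Riccati equation
\begin{equation}\label{eqn:riccati}
A^{T}P+PA+I-PBB^{T}P=0
\end{equation}
has a solution $P=P^{T}>0$. Let $K:=(B^{T}PB)^{-1}B^{T}P$, so that
$KB=I$. Let the columns of $N$ be a basis of $\ker K$, so that
$N^{T}PB=0$. Write $x=N\eta+B\xi$, that is, $\xi=Kx$ and
$\eta=(N^{T}PN)^{-1}N^{T}Px$. Then $\dot x=Ax+Bu$ becomes
\begin{equation}\label{eqn:normal}
\dot\eta=A_{11}\eta+A_{12}\xi,\qquad
\dot\xi=A_{21}\eta+A_{22}\xi+u,
\end{equation}
where $\eta$ is absent if $m=n$. Multiplying \eqref{eqn:riccati} by
$N^{T}$ and $N$ yields
\[
A_{11}^{T}(N^{T}PN)+(N^{T}PN)A_{11}=-N^{T}N,
\]
so $A_{11}$ is Hurwitz. Define
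\begin{equation}\label{eqn:Q}
Q(s):=sI-A_{22}-A_{21}(sI-A_{11})^{-1}A_{12},\qquad
D:=\diag(1,2,\ldots,m).
\end{equation}
For a matrix $\Phi$ with entries in $\St$, the number
\[
L(\Phi):=\sup_{\re s\geq0}\max\big\{\|\Phi(s)\|,\
\|s(\Phi(s)-\Phi(\infty))\|\big\}
\]
is finite. The next lemma shows that the distinct entries of $D$
decouple the input channels at high gain, even if the gain is purely
imaginary.

\begin{lemma}\label{lem:gain}
Let $\Phi\in\St^{m\times m}$ and $L:=L(\Phi)$. Suppose the diagonal
entries of $\Phi(\infty)$ are at least $\varepsilon>0$. Then
$sI+\Phi(s)+\mu D$ is nonsingular whenever $\re s\geq0$, $\re\mu\geq0$
and $|\mu|>L+(L+L^{2})/\varepsilon$.
\end{lemma}

\begin{proof}
Suppose $v$ is a null vector, scaled so that $v_{k}=1=\max_{l}|v_{l}|$.
Put $\theta:=|\mu|-L$. Row $k$ gives $|s+k\mu|\leq L$. Therefore
$|s|\geq\theta$, and $|s+l\mu|\geq\theta$ for $l\neq k$. Row $l$ now
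gives $|v_{l}|\leq L/\theta$ for $l\neq k$. Rewrite row $k$ as
\[
s+k\mu+\Phi_{kk}(\infty)=\Phi_{kk}(\infty)-\Phi_{kk}(s)
-\sum_{l\neq k}\Phi_{kl}(s)v_{l}.
\]
The left side has real part at least $\varepsilon$. The right side has
modulus at most $(L+L^{2})/\theta<\varepsilon$, a contradiction.
\end{proof}

The filter serves to make the diagonal of $\Phi(\infty)$ positive. Set
\[
\beta:=1+\|A_{22}\|,\qquad
\Phi(s):=\Big(I+\frac{\beta\one\one^{T}}{s+1}\Big)Q(s)-sI,\qquad
c:=(L(\Phi)+1)^{2}.
\]
Then $\Phi\in\St^{m\times m}$, and the diagonal entries of
$\Phi(\infty)=\beta\one\one^{T}-A_{22}$ are at least $1$. None of these
quantities depends on the network.

\begin{theorem}\label{thm:main}
Let $(A,B)$ be stabilizable, $C=I$, and $\delta>0$. The first-order
protocol
\begin{equation}\label{eqn:law}
\dot w_{i}=-w_{i}+\beta\one^{T}u_{i},\qquad
u_{i}=\frac{c}{\delta}DKz_{i}-\one w_{i},\qquad w_{i}\in\Real,
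\end{equation}
synchronizes $\M_{\delta}$. Convergence is exponential, and if all
$w_{i}(0)$ are zero the common trajectory is \eqref{eqn:limit}. If
$\tr A_{\rm c}<0$, a static gain achieves the same.
\end{theorem}

\begin{proof}
By Fact~\ref{fact:modal} it suffices to show that $\A(\lambda)$ is
Hurwitz when $\re\lambda\geq0$ and $|\lambda|\geq\delta$. Put
$\mu:=c\lambda/\delta$. Suppose $(\eta,\xi,w)$ is an eigenvector of
$\A(\lambda)$ for an eigenvalue $s$ with $\re s\geq0$, and let
$u:=-\mu D\xi-\one w$. From \eqref{eqn:normal} and \eqref{eqn:law},
\[
\eta=(sI-A_{11})^{-1}A_{12}\xi,\qquad u=Q(s)\xi,\qquad
w=\frac{\beta\one^{T}u}{s+1}.
\]
Substituting in $u+\one w+\mu D\xi=0$ gives
$(sI+\Phi(s)+\mu D)\xi=0$. Since $|\mu|\geq c$,
Lemma~\ref{lem:gain} applies with $\varepsilon=1$. Thus $\xi=0$, and
then $\eta=0$ and $w=0$, which is impossible.

Now let $\tr A_{\rm c}<0$. The uncontrollable eigenvalues are stable
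and unaffected by feedback, so by the Kalman decomposition we may
assume $(A,B)$ controllable. Choose coordinates in which
\[
A=\begin{bmatrix}\tilde A_{11}&\tilde A_{12}\\
\tilde A_{21}&\tilde A_{22}\end{bmatrix},\qquad
B=\begin{bmatrix}0\\I\end{bmatrix}.
\]
The pair $(\tilde A_{11},\tilde A_{12})$ is controllable. Placing poles
close enough to the origin, we find $K_{1}$ such that
$\tilde A_{11}-\tilde A_{12}K_{1}$ is Hurwitz with trace greater than
$\tr A$. Redefine $K:=[K_{1}\ \ I]$, or $K:=I$ if $m=n$. With $\eta$ the
first block of $x$ and $\xi=Kx$, we again have \eqref{eqn:normal}, where
now $A_{11}=\tilde A_{11}-\tilde A_{12}K_{1}$ and
$\tr A_{22}=\tr A-\tr A_{11}<0$.

There is an orthogonal $O$ such that all diagonal entries of
$O^{T}A_{22}O$ equal $(\tr A_{22})/m$. To see this, choose by continuity
a unit vector $v$ with $v^{T}A_{22}v=(\tr A_{22})/m$ and repeat on its
orthogonal complement. With $Q$ as in \eqref{eqn:Q},
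Lemma~\ref{lem:gain} therefore applies to $O^{T}Q(s)O-sI$. So there is
$c'>0$ such that $Q(s)+\mu ODO^{T}$ is nonsingular for $\re s\geq0$,
$\re\mu\geq0$ and $|\mu|\geq c'$. The eigenvector argument above,
without $w$, shows that the gain $u_{i}=(c'/\delta)ODO^{T}Kz_{i}$ makes
$\A(\lambda)$ Hurwitz for the required $\lambda$.
\end{proof}

The next theorem shows that, in general, neither the family of networks
nor the order of the protocol can be improved.

\begin{theorem}\label{thm:sharp}
Let $(A,B)$ be stabilizable, $C=I$, and suppose $A$ has an eigenvalue
in $\HH$. Let $\G$ be any family of connected matrices.
\begin{enumerate}
\item[{\rm(a)}] Some protocol synchronizes $\G$ if and only if
$\G\subset\M_{\delta}$ for some $\delta>0$.
\item[{\rm(b)}] If $\tr A_{\rm c}<0$, some static gain synchronizes
$\G$ if and only if $\G\subset\M_{\delta}$ for some $\delta>0$.
\item[{\rm(c)}] If $\tr A_{\rm c}>0$, some static gain synchronizes
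$\G$ if and only if $\G\subset\R_{\delta}$ for some $\delta>0$. In
particular, no static gain synchronizes any $\M_{\delta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main} in (a) and (b), and the main
theorem of \cite{tuna08} in (c). For necessity we use
Fact~\ref{fact:modal}(ii). The matrix $\A(0)$ is block triangular and
has an eigenvalue in $\HH$. By continuity, so has $\A(\lambda)$ for all
small $|\lambda|$. This proves (a) and (b).

For a static gain $J$, the controllable subspace is invariant under
$A-\lambda BJ$ and contains the range of $BJ$. The restriction of
$A-\lambda BJ$ to it thus has trace $\tr A_{\rm c}-\lambda\tr(BJ)$. If
$A-\lambda BJ$ is Hurwitz, it follows that
\begin{equation}\label{eqn:trace}
\tr(BJ)\,\re\lambda>\tr A_{\rm c}.
\end{equation}
When $\tr A_{\rm c}>0$, this bounds $\re\lambda$ away from zero. The
last claim follows from the remark after \eqref{eqn:ring}.
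\end{proof}

The transfer function of \eqref{eqn:law} is
\[
\K(s)=\frac{c}{\delta}\Big(I-\frac{\beta\one\one^{T}}{s+1+m\beta}\Big)DK,
\]
a fixed stable matrix divided by $\delta$. For the ring with $p$ nodes
and unit weight we may take $\delta=4/p$, so the gain is $O(p)$
uniformly in frequency. If $\tr A_{\rm c}>0$, then \eqref{eqn:ring} and
\eqref{eqn:trace} force every static gain that synchronizes this ring to
satisfy $\tr(BJ)>p^{2}\tr A_{\rm c}/(2\pi^{2})$.

\section{Dual problem}\label{sec:dual}
The polynomial \eqref{eqn:char} is unchanged when $(A,B,C)$ is replaced
by $(A^{T},C^{T},B^{T})$ and $(F,E,H,J)$ by
$(F^{T},H^{T},E^{T},J^{T})$. Designing for the pair $(A^{T},C^{T})$ and
transposing the protocol therefore gives the following.

\begin{theorem}
Let $(C,A)$ be detectable, $B=I$, and $\delta>0$. A protocol of order at
most one synchronizes $\M_{\delta}$. If all $w_{i}(0)$ are zero, the
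common trajectory is \eqref{eqn:limit}.
\end{theorem}

\section{General output coupling}\label{sec:output}
When neither $B$ nor $C$ is the identity, the zeros of $G$ matter. We
recall the algebra needed to count them \cite{kailath80,vidyasagar85}.

The ring $\St$ is a principal ideal domain whose units are the
functions with no zero or pole in $\cH$. For each $s\in\cH$ it has a
prime $\varpi_{s}$ whose only zeros in $\cH$ are simple zeros at $s$ and
$\bar s$. Two real rational matrices are {\em equivalent} if one is
obtained from the other by left and right multiplication with matrices
invertible over $\St$. If $G$ has normal rank $\rho$, it is equivalent
to its Smith--McMillan form $\diag(\phi_{1},\ldots,\phi_{\rho},0)$, where
$\phi_{i+1}/\phi_{i}\in\St$ and the zero block may be rectangular or
absent. Put $e_{i}(s):=\ord_{s}\phi_{i}$ for $s\in\cH$. Then
$e_{1}(s)\leq\cdots\leq e_{\rho}(s)$, and $e_{1}(s)+\cdots+e_{k}(s)$ is
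the least order at $s$ of a $k\times k$ minor of $G$. Matrices of the
same size and rank are equivalent if their exponents $e_{i}(s)$ agree
throughout $\cH$.

Let $a(s)$ and $g(s)$ be the algebraic and geometric multiplicities of
$s$ as an eigenvalue of $A$. Both are zero at other points, including
$\infty$. Under (A1), the negative exponents at $s\in\cH$ are minus the
sizes of the Jordan blocks of $A$ at $s$. So there are $g(s)$ of them,
and they sum to $-a(s)$. Zeros are counted by
\[
\zeta_{r}(s):=\sum_{i=1}^{r}\max\{e_{i}(s),0\},\qquad 0\leq r\leq\rho.
\]

We treat directed and symmetric networks together through a parameter
$h$, equal to $1$ for the former and $2$ for the latter. Let
\[
\Omega_{1}:=\HH,\quad\Omega_{2}:=(0,\infty),\qquad
\Theta_{1}:=\{e^{j\pi/6},e^{-j\pi/6}\},\quad\Theta_{2}:=\{1\}.
\]
The first lemma below is the obstruction. The other two provide the
design.

\begin{lemma}\label{lem:roots}
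Let $f(\sigma,\mu)$ be holomorphic near $(0,0)$, and let $f(\cdot,0)$
and $f(0,\cdot)$ vanish at $0$ to finite orders $\nu\geq0$ and
$\nu'\geq0$. Suppose $f(\sigma,\varepsilon\omega)\neq0$ for all small
$\sigma\in\HH$, all small $\varepsilon>0$ and all $\omega\in\Theta_{h}$.
Then $\nu\leq h\nu'$.
\end{lemma}

\begin{proof}
Assume $\nu\geq1$. By Weierstrass preparation, $f$ is a nonvanishing
function times $\prod_{i=1}^{\nu}(\sigma-\sigma_{i}(\mu))$, where
$\sigma_{i}(\mu)\to0$ as $\mu\to0$. The sums $p_{1}:=\sum\sigma_{i}$ and
$p_{2}:=\sum\sigma_{i}^{2}$ are holomorphic in $\mu$ and vanish at $0$.
For $\mu=\varepsilon\omega$ write $\sigma_{i}=-\alpha_{i}+j\beta_{i}$,
where $\alpha_{i}\geq0$ by hypothesis. Then
\[
\sum\alpha_{i}=-\re p_{1}=O(\varepsilon),\qquad
\sum\beta_{i}^{2}=\sum\alpha_{i}^{2}-\re p_{2}=O(\varepsilon).
\]
Consequently $\im p_{2}=-2\sum\alpha_{i}\beta_{i}=O(\varepsilon^{3/2})$,
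so $p_{2}'(0)\omega$ is real. If $h=1$, this holds for two values of
$\omega$ with nonreal ratio. Then $p_{2}'(0)=0$, and the second estimate
improves to $\sum\beta_{i}^{2}=O(\varepsilon^{2})$. For either value of
$h$ we obtain $\sigma_{i}=O(\varepsilon^{1/h})$. Thus
$f(0,\varepsilon\omega)=O(\varepsilon^{\nu/h})$, which means
$\nu'\geq\nu/h$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $\varpi$ be a prime of $\St$, and let $e_{1},\ldots,e_{k}$ be
nonnegative integers with sum at most $hk$. Then
$\diag(\varpi^{e_{1}},\ldots,\varpi^{e_{k}})$ is equivalent to an upper
triangular matrix with diagonal entries $\varpi^{f_{i}}$, where
$0\leq f_{i}\leq h$ and $\sum f_{i}=\sum e_{i}$. The same holds with
$\varpi^{-1}$ in place of $\varpi$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being trivial. Reorder so that
$e_{1}$ is smallest and $e_{2}$ is largest. Let $f_{1}$ be the mean of
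the $e_{i}$, rounded up. Then $e_{1}\leq f_{1}\leq e_{2}$ and
$f_{1}\leq h$. The matrices
\[
\begin{bmatrix}\varpi^{e_{1}}&0\\0&\varpi^{e_{2}}\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\varpi^{f_{1}}&\varpi^{e_{1}}\\
0&\varpi^{e_{1}+e_{2}-f_{1}}\end{bmatrix}
\]
have the same determinant and the same greatest common divisor of
entries, so they are equivalent. After replacing the first by the
second, the trailing block of size $k-1$ is diagonal, with nonnegative
exponents of mean at most $h$. Apply the induction hypothesis to that
block; this leaves the first column unchanged. The last claim follows
by inverting the matrices.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\delta\geq0$. Let $t\neq0$ be a strictly proper real rational
function whose zeros in $\cH$ lie on $\dH$ and have order at most $h$.
If $\delta=0$, assume the same of its poles in $\cH$. Then there is a
proper real rational $\kappa$ such that $\ell:=t\kappa$ has the
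following properties at every $s\in\cH$:
\begin{enumerate}
\item[{\rm(i)}] the pole order of $\ell$ is the sum of the pole orders
of $t$ and $\kappa$, a pole order being zero where there is no pole;
\item[{\rm(ii)}] $\ell(s)\neq-1/\lambda$ for all
$\lambda\in\Omega_{h}$ with $|\lambda|\geq\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a finite set $Z\subset\dH$ closed under conjugation, let
$Y_{Z}(s):=\sum_{z\in Z}(s-z)^{-1}$, where the term for $z=\infty$ is
$s$. This real rational function has simple poles on $Z$. It has
nonnegative real part on $\cH\setminus Z$ and zero real part on
$\dH\setminus Z$. For $1\leq l\leq h$, let $Z_{l}$ be the set of zeros
of $t$ on $\dH$ of order at least $l$. We shall use that a product of
$h$ numbers from $\HH$ never lies in $-\Omega_{h}$.

{\em Case $\delta>0$.} Write $t=t_{N}/t_{D}$ with $t_{N},t_{D}$ coprime
in $\St$. Choose $v_{1},v_{2}\in\St$ with
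$v_{1}t_{D}+v_{2}t_{N}^{2}=1$. Since $t_{N}(\infty)=0$, we have
$v_{1}(\infty)\neq0$. For $\gamma>0$ put
\[
\kappa:=\frac{\gamma}{v_{1}\,t_{N}\prod_{l=1}^{h}(1+Y_{Z_{l}})}.
\]
The function $t_{N}\prod_{l}(1+Y_{Z_{l}})$ is a unit of $\St$, so
$\kappa$ is proper and its pole order at $s$ is $\ord_{s}v_{1}$.
Moreover,
\begin{equation}\label{eqn:inverse}
\frac{\gamma}{\ell}=v_{1}t_{D}\prod_{l=1}^{h}(1+Y_{Z_{l}})
=\Big[(1-v_{2}t_{N}^{2})(1+Y_{Z_{1}})\Big]\prod_{l=2}^{h}(1+Y_{Z_{l}}).
\end{equation}
As $v_{1}t_{D}=1$ on $Z_{1}$, the first equality gives (i).

The bracket in \eqref{eqn:inverse} equals $1+Y_{Z_{1}}+o(1)$ as $s$
approaches $Z_{1}$. Hence $Z_{1}$ has an open neighbourhood $W$ in
$\cH$ such that $1/\ell$ is a product of $h$ numbers from $\HH$ at each
point of $W\setminus Z_{1}$. Since $\ell=0$ on $Z_{1}$, (ii) holds on
$W$. On the compact set $\cH\setminus W$, the modulus of
\eqref{eqn:inverse} has a bound $M$. Neither $W$ nor $M$ depends on
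$\gamma$. Taking $\gamma>M/\delta$ gives $|1/\ell|<\delta$ outside $W$,
so (ii) holds there too.

{\em Case $\delta=0$.} Let $X,Z\subset\dH$ be disjoint finite sets, each
closed under conjugation. Define the real rational function
\[
\psi_{X,Z}:=\frac{1}{1+Y_{Z}}+\vartheta(Y_{X}),\qquad
\vartheta(v):=\Big(\frac{1}{1+v}+\sum_{z\in Z}\frac{1}{v-Y_{X}(z)}\Big)^{-1},
\]
where the term $\vartheta(Y_{X})$ is omitted if $X$ is empty. The
numbers $Y_{X}(z)$ are imaginary. So for finite $v$ with $\re v\geq0$,
the value $\vartheta(v)$ is finite and has nonnegative real part. Also
$\vartheta(Y_{X}(z))=0$ for $z\in Z$, and $\vartheta(v)\sim v/(1+|Z|)$
as $v\to\infty$. Therefore $\psi_{X,Z}$ has simple poles on $X$,
vanishes on $Z$, and maps the rest of $\cH$ into $\HH$. Its zeros on
$Z$ are simple, since near a multiple zero its real part would change
sign in $\HH$.

Let $X_{l}$ be the set of poles of $t$ on $\dH$ of order at least $l$,
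and put $\ell:=\prod_{l=1}^{h}\psi_{X_{l},Z_{l}}$. Then $\kappa:=\ell/t$
is a unit of $\St$, which gives (i). Each value of $\ell$ on $\cH$ is
$0$, $\infty$, or a product of $h$ numbers from $\HH$, which gives (ii).
\end{proof}

We can now settle (O2). The integer $r$ below is the number of scalar
loops that the protocol closes.

\begin{theorem}\label{thm:output}
Under {\rm(A1)}, the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] For some $\delta>0$, a protocol synchronizes
$\R_{\delta}$.
\item[{\rm(b)}] For every $\delta>0$, a protocol synchronizes
$\M_{\delta}$.
\item[{\rm(c)}] There is $r\in\{0,\ldots,\rho\}$ such that, with $h=1$,
\begin{align}
g(s)\leq r\ \text{ and }\ \zeta_{r}(s)&=0
&&\text{for all }s\in\HH,\label{eqn:interior}\\
g(s)+\zeta_{r}(s)/h&\leq r
&&\text{for all }s\in\dH.\label{eqn:boundary}
\end{align}
\end{enumerate}
The equivalence also holds with $\U_{\delta}$ in {\rm(a)} and {\rm(b)}
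and $h=2$ in {\rm(c)}.
\end{theorem}

\begin{proof}
That (b) implies (a) is clear.

{\em (a) implies (c).} The ring with three nodes and weight $\gamma$ has
$\Lambda=\sqrt3\gamma\,\Theta_{1}$. The ring with two nodes is symmetric
and has $\Lambda=2\gamma\,\Theta_{2}$. By Fact~\ref{fact:modal}(ii) we
may therefore assume that $\A(\gamma\omega)$ is Hurwitz for all large
$\gamma$ and all $\omega\in\Theta_{h}$. Let $n'$ be the order of the
protocol, and define $r$ by
\begin{equation}\label{eqn:expand}
\frac{\det(sI-\A(\lambda))}{(s+1)^{n+n'}}=\sum_{k=0}^{r}c_{k}(s)\lambda^{k},
\qquad c_{k}\in\St,\quad c_{r}\not\equiv0.
\end{equation}
By the Cauchy--Binet formula, the coefficient of $\lambda^{k}$ in
$\det(I+\lambda G\K)$ is a sum of products of a $k\times k$ minor of $G$
and one of $\K$. In particular $r\leq\rho$. A minor of $\K$ multiplied
by $\det(sI-F)$ is a minor of
$\left[\begin{smallmatrix}sI-F&E\\-H&J\end{smallmatrix}\right]$, hence a
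polynomial of degree at most $n'$. So \eqref{eqn:char} gives, for all
$s\in\cH$,
\begin{equation}\label{eqn:order}
\ord_{s}c_{k}\geq a(s)+\sum_{i\leq k}e_{i}(s)
=\zeta_{k}(s)+\sum_{i>k}\max\{-e_{i}(s),0\}.
\end{equation}
It follows that
\begin{equation}\label{eqn:nonzero}
c_{k}(s)\neq0\quad\Longrightarrow\quad
g(s)\leq k\ \text{ and }\ \zeta_{k}(s)=0.
\end{equation}

Put $f(s,\mu):=\sum_{k}c_{k}(s)\mu^{r-k}$. The left side of
\eqref{eqn:expand} equals $1$ at $s=\infty$, and $\Theta_{h}$ is closed
under inversion. Hence $f(\cdot,\varepsilon\omega)$ has no zero in $\cH$
for small $\varepsilon>0$ and $\omega\in\Theta_{h}$. By Hurwitz's
theorem, its limit $f(\cdot,0)=c_{r}$ has no zero in $\HH$. Now
\eqref{eqn:nonzero} gives \eqref{eqn:interior}.

Fix $s_{0}\in\dH$. Since $f(s_{0},\cdot)\not\equiv0$, there is a largest
$k$ with $c_{k}(s_{0})\neq0$, and $f(s_{0},\cdot)$ vanishes at $0$ to
order $r-k$. Apply Lemma~\ref{lem:roots} in the variable
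$\sigma=s-s_{0}$, or $\sigma=1/s$ if $s_{0}=\infty$. Together with
\eqref{eqn:order} it yields
\begin{equation}\label{eqn:top}
\zeta_{r}(s_{0})\leq\ord_{s_{0}}c_{r}\leq h(r-k).
\end{equation}
As $k\geq g(s_{0})$ by \eqref{eqn:nonzero}, we obtain
\eqref{eqn:boundary}.

{\em (c) implies (b).} We first distribute the zeros among $r$ scalar
loops. Consider the finitely many $s\in\cH$ at which
$e_{1}(s),\ldots,e_{r}(s)$ are not all zero, keeping one point from each
conjugate pair. For each of them we form an upper triangular $T_{s}$
equivalent to
\[
\diag\big(\varpi_{s}^{e_{1}(s)},\ldots,\varpi_{s}^{e_{r}(s)}\big).
\]
For $s\in\HH$ we take this matrix itself. For $s\in\dH$ we split it
after the first $g(s)$ entries. The remaining $r-g(s)$ exponents are
nonnegative, and by \eqref{eqn:boundary} their sum is at most
$h(r-g(s))$. We replace that block by the triangular matrix of
Lemma~\ref{lem:spread}.

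Let $T$ be the product of the $T_{s}$ in any order. At each point of
$\cH$, every factor that does not belong to this point or its conjugate
is holomorphic and invertible. So $T$ has the same exponents as
$\diag(\phi_{1},\ldots,\phi_{r})$ and is equivalent to it. In particular
$T$ is strictly proper, and
\[
G=U\diag(T,\phi_{r+1},\ldots,\phi_{\rho},0)\,V
\]
with $U,V$ invertible over $\St$. The matrix $T$ is upper triangular. By
construction and \eqref{eqn:interior}, its diagonal entries
$t_{1},\ldots,t_{r}$ have no zero in $\HH$, and their zeros on $\dH$
have order at most $h$. Since $g(s)\leq r$, their pole orders at each
$s\in\cH$ add up to $a(s)$.

Take $\kappa_{i}$ and $\ell_{i}=t_{i}\kappa_{i}$ from
Lemma~\ref{lem:scalar}, and define the $m\times q$ matrix
\[
\K:=V^{-1}\diag(\kappa_{1},\ldots,\kappa_{r},0)\,U^{-1}.
\]
Realize it as a series connection, using minimal realizations of
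$U^{-1}$, of each $\kappa_{i}$, and of $V^{-1}$. Then \eqref{eqn:char}
reads
\[
\det(sI-\A(\lambda))=\det(sI-A)\det(sI-F)\prod_{i=1}^{r}(1+\lambda\ell_{i}(s)).
\]
Let $\lambda\in\Omega_{h}$ with $|\lambda|\geq\delta$, and let
$s_{0}\in\cH$ be finite. The realizations of $U^{-1}$ and $V^{-1}$ are
stable. So the order of $\det(sI-A)\det(sI-F)$ at $s_{0}$ is the sum of
the pole orders of all the $t_{i}$ and $\kappa_{i}$. By
Lemma~\ref{lem:scalar}, the order of $\prod_{i}(1+\lambda\ell_{i})$ at
$s_{0}$ is exactly the negative of this sum. Hence $s_{0}$ is not an
eigenvalue of $\A(\lambda)$, and Fact~\ref{fact:modal}(i) gives (b).
\end{proof}

Unlike \eqref{eqn:law}, the protocol just constructed need not be
stable on its own. With zero initial controller states the common
trajectory is still \eqref{eqn:limit}.

For $h=1$ and $s=\infty$, condition \eqref{eqn:boundary} says that
$\rank CB\geq r$. For a single-input single-output system with $A$ not
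Hurwitz, (c) with $h=1$ asks for relative degree one, no zeros in
$\HH$, and only simple zeros on the imaginary axis. Multivariable
systems have more freedom. Consider minimal realizations of
\[
G_{1}=\diag\Big(\frac{s-2}{s^{2}-1},\ \frac{1}{s+1}\Big),\qquad
G_{2}=\frac{1}{s-1}\diag\Big(1,\ \frac{s^{d}}{(s+1)^{d}}\Big).
\]
The first satisfies (c) with $r=1$, although it has both a pole and a
zero in $\HH$. For the second, $g(1)=2$ forces $r=2$, and
$\zeta_{2}(0)=d$. So for $\delta>0$ the family $\M_{\delta}$ can be
synchronized exactly when $d\leq2$, and $\U_{\delta}$ exactly when
$d\leq4$. The second channel by itself would allow only $d\leq1$ and
$d\leq2$, respectively.

It remains to treat $\delta=0$, where the poles have to be distributed
among the loops too. Let $b_{r}(s)$ be the number of indices $i\leq r$
with $e_{i}(s)>0$.

\begin{theorem}\label{thm:zero}
Under {\rm(A1)}, a protocol synchronizing $\M_{0}$ (for $h=1$) or
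$\U_{0}$ (for $h=2$) exists if and only if there is
$r\in\{0,\ldots,\rho\}$ such that $a(s)=\zeta_{r}(s)=0$ for all
$s\in\HH$ and
\begin{equation}\label{eqn:both}
\max\{g(s),\lceil a(s)/h\rceil\}
+\max\{b_{r}(s),\lceil\zeta_{r}(s)/h\rceil\}\leq r
\end{equation}
for all $s\in\dH$. For $h=1$, \eqref{eqn:both} reads
$a(s)+\zeta_{r}(s)\leq r$.
\end{theorem}

\begin{proof}
For necessity, continue the proof that (a) implies (c). Now
$\A(\gamma\omega)$ is Hurwitz for small $\gamma>0$ as well. By Hurwitz's
theorem $c_{0}$ has no zero in $\HH$, so $a=0$ there. Let $s_{0}\in\dH$
and $k$ be as in \eqref{eqn:top}. At $s=s_{0}$, the function
\eqref{eqn:expand} vanishes at $\lambda=0$ to order at most $k$.
Lemma~\ref{lem:roots} applied to that function gives
$a(s_{0})\leq\ord_{s_{0}}c_{0}\leq hk$. By \eqref{eqn:nonzero},
$g(s_{0})\leq k$ and $b_{r}(s_{0})\leq r-k$. With \eqref{eqn:top}, the
two maxima in \eqref{eqn:both} are at most $k$ and $r-k$.

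For sufficiency, modify the construction of $T_{s}$ for $s\in\dH$. Split
the diagonal matrix after $k:=\max\{g(s),\lceil a(s)/h\rceil\}$ entries.
Since $g(s)\leq k\leq r-b_{r}(s)$, the first $k$ exponents are
nonpositive and the others are nonnegative. Their sums are
$-a(s)\geq-hk$ and $\zeta_{r}(s)\leq h(r-k)$. Apply
Lemma~\ref{lem:spread} to both blocks. The poles of each $t_{i}$ in
$\cH$ now lie on $\dH$ and have order at most $h$, and the pole orders
at $s$ still add up to $a(s)$. So Lemma~\ref{lem:scalar} applies with
$\delta=0$, and the rest of the proof that (c) implies (b) is unchanged.
\end{proof}

\section{Conclusion}
For stabilizable, exponentially unstable systems with state coupling
over fixed connected networks, what a linear time-invariant protocol
needs is a lower bound on the modulus of the nonzero eigenvalues of the
coupling matrix. One controller state always suffices. A static gain
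suffices if $\tr A_{\rm c}<0$, and it needs a bound on the real parts if
$\tr A_{\rm c}>0$. For general output coupling, solvability is decided
by a count of poles and zeros. We have not determined what static gains
can do when $\tr A_{\rm c}=0$, nor the least order of a protocol under
general output coupling.

\appendix
\section{Proof of a fact}
We prove Fact~\ref{fact:modal}.

(i) Write $\A(\lambda)=\A(0)-\lambda\A_{1}$, and stack the vectors
$X_{i}:=(x_{i},w_{i})$ into $X$. Since $\Gamma\one=0$,
\[
\dot X=(I\otimes\A(0)+\Gamma\otimes\A_{1})X,
\]
where $\otimes$ is the Kronecker product. The space $\Complex^{p}$ is
the direct sum of the $\Gamma$-invariant subspaces ${\rm span}\,\one$
and $\ker\rr^{T}$. In a basis that triangularizes $\Gamma$ on the second
subspace, the corresponding part of the dynamics is block triangular
with diagonal blocks $\A(\lambda)$, $\lambda\in\Lambda(\Gamma)$. Hence
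$X_{i}(t)-e^{\A(0)t}\sum_{k}\rr_{k}X_{k}(0)$ decays exponentially.
Finally, $e^{\A(0)t}$ maps $(x,0)$ to $(e^{At}x,0)$.

(ii) Choose coordinates $w=(w^{1},w^{2})$ in which the unobservable
subspace of $(BH,F)$ is $\{w^{1}=0\}$. Then $w^{2}$ affects neither
$w^{1}$ nor $Bu$, and deleting it leaves the trajectories $x_{i}$
unchanged. So we may assume $(BH,F)$ observable.

Let $\Gamma\in\G$ and $\Gamma v=-\lambda v$ with $v\neq0$ and
$\lambda\neq0$. Suppose $\A(\lambda)$ has an eigenvector
$(\hat x,\hat w)$ for an eigenvalue $s$ with $\re s\geq0$. Then
$\hat x\neq0$, since otherwise $BH\hat w=0$ and $F\hat w=s\hat w$ would
contradict observability. The closed loop has the complex solution
$X_{i}(t)=v_{i}e^{st}(\hat x,\hat w)$, and $v$ is not a multiple of
$\one$. So the real or the imaginary part of this solution fails to
synchronize, a contradiction.\hfill$\blacksquare$

\end{document}
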